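# Temporal Bin Packing with Cluster Constraints: Tight Bounds on the Rack Reserve for One Item Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much spare capacity the cluster placement constraint requires in the offline Temporal Bin Packing Problem with one item type. Suppose that a workload fits into racks of $K$ slots when the constraint is ignored, and that every placement group has at most $k$ items. For large $K$ and $2\le k\le K/\log K$, we prove that the worst-case number of extra slots per rack needed to satisfy the constraint is $\Theta(k\log K+\lambda k\log k)$, where $\lambda^\lambda=K/(k\log K)$. The upper bound is achieved in polynomial time and depends neither on the planning horizon nor on the number of racks. The lower bound is attained with two racks. In particular, groups of two items need $\Theta(\log K)$ extra slots, and the reserve is a vanishing share of the rack exactly when $k=o(K/\log K)$.

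**Keywords:** Temporal Bin Packing · Placement groups · Cluster constraint · Allocation rate · Discrepancy.

## 1 Introduction

The Temporal Bin Packing Problem (TBPP) [5, 6] models the assignment of virtual machines (items) with known lifetimes to servers (bins). Borisovsky, Eremeev, Panin and Sakhno [4] extended it with racks of servers and *placement groups*. Their *cluster* constraint requires the items of a group that exist at the same moment to share a rack. They proved NP-hardness and inapproximability even for one item type, and asked for special cases that can be approximated. Heuristics for a related model are given in [14].

We consider the constraint from the side of capacity planning. Identical items without placement constraints fit into $R$ racks of $K$ slots exactly when at most $RK$ of them exist at any moment. *How many slots must be added to each rack so that this test also guarantees a packing with cluster constraints?* We call this number the *rack reserve* and denote it by $h(K,k)$, where $k$ bounds the number of items in a group. To our knowledge, it has not been studied.

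The closest results belong to load balancing and discrepancy theory. Single intervals can be split among racks evenly at all moments [1], so $h(K,1)=0$. A group whose items have a common lifetime is a weighted temporary task [2]; see [9] for vector demands. A general group has several arrival and departure times, and this leads to the discrepancy of permutations, whose relation to classical bin packing was found in [8]. Rounding in the manner of Bohus [3] gives an error of $O(k\log n)$ for $n$ groups, and logarithmic discrepancy is unavoidable for three permutations [11, 12].

These results do not determine the reserve. The number $n$ grows with the planning horizon even when $K$ and $R$ are fixed. Conversely, an imbalance between racks matters only when the racks are nearly full, and the items that fill them may be used to cancel it.

Our main result (Theorem 4) is that, for large $K$ and $2\le k\le K/\log K$,

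$$h(K,k)=\Theta(H),\qquad H=k\log K+\lambda k\log k,\qquad \lambda^\lambda=\frac{K}{k\log K},\quad \lambda\ge 1. \tag{1}$$

Thus the reserve per item of a group is $\Theta(\log K)$ for small groups, and rises to $\Theta(\log^2K/\log\log K)$ for groups of size $K^c$ with fixed $0<c<1$. The upper bound also yields approximation algorithms for two problems of [4] with one item type and groups of limited size.

Section 2 gives the definitions. Section 3 proves the upper bound and two lower bounds, and then derives the consequences. Section 4 lists open questions.

## 2 Problem Statement and Definitions

### 2.1 The Single Item Type Model

Let $\mathbf T=\{1,\dots,T\}$ be the set of moments. An item with time interval $[s,f)$ is *live* at the moments $s\le t<f$ and cannot be moved. Moments at which no item starts are allowed; deleting them changes nothing. All items have weight $w$, and a rack has $C$ bins of capacity $W$, that is, $K=C\lfloor W/w\rfloor$ *slots*.

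The *load* of a set of items at moment $t$ is the number of its live items, and its *peak* is the largest load. A set fits into a rack exactly when its peak is at most $K$, since each arriving item can take any free slot.

An unconstrained item is regarded as a group of size one. Join two items of a group if they are live at a common moment. The cluster constraint says precisely that each connected component lies in one rack. We therefore replace every group by its components. The load $f_g(t)$ of a group $g$ is then positive on a set of consecutive moments, and a packing assigns whole groups to racks.

### 2.2 The Rack Reserve

**Definition 1 (Rack reserve).** *The reserve $h(K,k)$ is the least integer $h\ge0$ with the following property. For every $R$, every instance with one item type, peak at most $RK$ and at most $k$ items per group can be packed into $R$ racks of $K+h$ slots subject to the cluster constraint.*

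Thus racks of $K+h$ slots admit every such workload with allocation rate at most $K/(K+h)$. The reserve is nondecreasing in $k$.

Logarithms are binary unless a base is shown. Implied constants are absolute unless they depend on a parameter declared fixed. Since $1+\lambda\le2\lambda^\lambda$, the quantity in (1) satisfies

$$\lambda^{-\lambda}\le H/K\le(1+\lambda)\lambda^{-\lambda}\le2. \tag{2}$$

## 3 Bounds on the Rack Reserve

### 3.1 The Upper Bound

We first divide the groups into two parts in a prescribed proportion. A fractional division is rounded from long groups to short ones, and the values of short groups are shifted to cancel the errors made earlier. The basic rounding step is standard (cf. [3]).

**Lemma 1.** *Given $n\ge1$ groups of at most $k$ items and values $y_g\in[0,1]$, one can find $x_g\in\{0,1\}$ in polynomial time with $|\sum_g(x_g-y_g)f_g(t)|\le4k\log(2n)$ for all $t$.*

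*Proof.* Suppose that $n'$ values are fractional. List chronologically the at most $2kn'$ arrivals and departures of the items of these groups. Give an arrival of group $g$ weight $y_g$ and a departure weight $-y_g$. The weighted load at any moment is a prefix sum of this list.

Cut the list into blocks of $4k$ events. There are at most $n'/2$ complete blocks. The vectors in $[0,1]^{n'}$ that preserve their sums form a polytope, and any vertex of it has at most $n'/2$ fractional coordinates. Moving to a vertex changes each prefix sum by at most $4k$. After at most $\log(2n)$ rounds all values are integral. □

For the next two lemmas, let $L\ge1$ be the peak of the instance. Add unconstrained items of unit duration so that the load equals $L$ at every moment. Fix integers $d\ge2$ and $B$ such that

$$(d/2)^d\ge L/B,\qquad B\ge4k\log(4NL),\qquad\text{where } N=L(6kd)^d. \tag{3}$$

A *window* $J$ is a set of consecutive moments. Let $U(J)$ be the set of groups that are live only within $J$. Put

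$$r_J=\sum_{g\in U(J)}f_g,\qquad M_J=\max_{t\in J}r_J(t),\qquad \operatorname{Var}_J(\varphi)=\sum_{t,\,t+1\in J}|\varphi(t+1)-\varphi(t)|.$$

Let $J'\subseteq J$ be windows. By connectivity, a group of $U(J)\setminus U(J')$ that is live somewhere in $J'$ is live at the first or last moment of $J'$. There are at most $2M_J$ such groups, each of variation at most $2k$. Hence

$$\operatorname{Var}_{J'}(r_{J'})\le\operatorname{Var}_{J'}(r_J)+4kM_J. \tag{4}$$

Taking $J=\mathbf T$ gives $\operatorname{Var}_{J'}(r_{J'})\le4kL$ for every window $J'$.

**Lemma 2.** *Let $J_0$ be a window and $\theta_0\in(0,1)$. One can partition $J_0$ into at most $N$ windows and choose $y_g\in[0,\theta_0]$ for $g\in U(J_0)$ so that the function $v=\sum_{g\in U(J_0)}(\theta_0-y_g)f_g$ satisfies:*

1. *$0\le v\le3B$;*
2. *for each part $J$, all groups of $U(J)$ have the same value, and either this value is $0$ or $v\ge B$ throughout $J$.*

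*Proof.* Start with all values equal to $\theta_0$ and process $J_0$. A window $J$ whose groups have common value $\theta_J$ is processed as follows.

(a) If $v\ge B$ throughout $J$, declare $J$ a part.

(b) Otherwise, if $\theta_JM_J\le B$, set the values on $U(J)$ to $0$ and declare $J$ a part.

(c) Otherwise, decrease the values on $U(J)$ by $B/M_J$. Cut $J$ from left to right into maximal windows $J'$ with $\operatorname{Var}_{J'}(r_J)\le M_J/d$, and process each of them.

Consider a branch $J_0\supseteq J_1\supseteq\cdots$ of the recursion, and write $M_j=M_{J_j}$. When the processing of $J_j$ begins, we have on $J_j$

$$v=B\sum_{i<j}r_{J_i}/M_i. \tag{5}$$

*Depth.* Suppose that (c) is applied to $J_d$, so that $M_d>B$. On $J_{i+1}$, the function $r_{J_i}$ has maximum at least $M_{i+1}$ and variation at most $M_i/d$. By (5), the inequality of arithmetic and geometric means, and (3), throughout $J_d$ we have

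$$\frac vB\ge\sum_{i<d}\frac{M_{i+1}}{M_i}-1\ge d\left(\frac BL\right)^{1/d}-1\ge1.$$

Then (a) applies to $J_d$, a contradiction. So the depth is at most $d$.

*Values.* By (5), the variation of $v$ on $J_j$ is at most $jB/d\le B$ when its processing begins. If (a) does not apply, then $v<2B$ on $J_j$. Steps (b) and (c) add at most $B$. This proves property 1, and property 2 holds by construction.

*Number of parts.* In (c), each piece except the last accounts, together with the jump that follows it, for variation greater than $M_J/d$. Put $M_{-1}=L$. By (4), the number of pieces of $J_j$ is at most

$$1+\frac{d\operatorname{Var}_{J_j}(r_{J_j})}{M_j}\le1+(1+4kd)\frac{M_{j-1}}{M_j}\le6kd\,\frac{M_{j-1}}{M_j}.$$

The product of these bounds along a branch telescopes to at most $L(6kd)^d=N$. A uniformly random descent thus reaches every part with probability at least $1/N$, so there are at most $N$ parts. □

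Replacing $y$ by $1-y$ gives a version of Lemma 2 that raises the values.

**Lemma 3.** *For any $\theta\in(0,1)$, the groups can be divided into two sets with peaks at most $\theta L+12B$ and $(1-\theta)L+12B$.*

*Proof.* Start with $y_g=\theta$ for all $g$, and proceed in stages. Let $e_i=\sum_gy_gf_g-\theta L$ be the error after stage $i$, with $e_{-1}=e_0=0$. Stage $i$ begins with a collection of disjoint *open* windows such that:

- every group with a fractional value belongs to $U(J)$ for some open $J$;
- for each open $J$, the groups of $U(J)$ have a common value $\theta_J\in(0,1)$;
- $e_{i-2}$ is constant on each open window.

At stage 1 the only open window is $\mathbf T$. Stage $i$ treats each open window $J$ in three steps.

1. Apply Lemma 2 to $J$. Lower the values if $e_{i-2}\ge0$ on $J$, and raise them otherwise.
2. Refine the partition by a cut in the middle of $J$ (if $|J|>1$), and by a cut wherever $f_g$ changes for some $g\notin U(J)$.
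3. Use Lemma 1 to round the groups of $U(J)$ that cross a cut. If $|J|=1$, round all of $U(J)$.

A resulting part $J'$ is open at stage $i+1$ if $U(J')$ contains a group with a fractional value. The first two invariants are clearly preserved. For the third, the values at the start of stage $i$ give, on $J$,

$$e_{i-1}=(\theta_J-\theta)L+\sum_{g\notin U(J)}(y_g-\theta_J)f_g.$$

This function is constant on each part by step 2. The middle cuts ensure that the process ends after $O(\log(2T))$ stages.

At most $2L$ groups outside $U(J)$ are live in $J$. Hence there are at most $N+4kL\le2N$ cuts, and at most $2NL$ groups are rounded. By (3), step 3 changes the error by at most $B$, so $|e_i-e_{i-1}|\le4B$ on $J$. On a part that remains open, step 1 shifts the error by at least $B$. On such a part,

$$e_i\le e_{i-1}\ \text{ if } e_{i-2}\ge0,\qquad e_i\ge e_{i-1}\ \text{ if } e_{i-2}<0.$$

Fix a moment $t$. We show by induction that $|e_i(t)|\le8B$ whenever $t$ lies in an open window of stage $i+1$. If $e_{i-2}(t)\ge0$, then

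$$-8B\le e_{i-2}(t)-8B\le e_i(t)\le e_{i-1}(t)\le8B.$$

The other case is symmetric. The last stage that treats $t$ changes the error by at most $4B$, and later stages do not affect $t$. The final error is therefore at most $12B$ in absolute value. Take the sets of groups with values $1$ and $0$, and discard the added items. □

We pass to many racks by recursive splitting, as in [7].

**Theorem 1.** *Let $2\le k\le K/\log K$. Any instance with one item type, at most $k$ items per group and peak at most $RK$ can be packed in polynomial time into $R$ racks of $K+O(H)$ slots, subject to the cluster constraint.*

*Proof.* Suppose that a set of groups with peak at most $R'\kappa$ is to be placed on $R'\ge2$ racks, where $\kappa\ge K$. Initially $R'=R$ and $\kappa=K$. Put

$$z=R'\kappa/K\ge2,\qquad d=\lceil4\lambda+\log z\rceil,\qquad B=\left\lceil4k\log\bigl(4(zK)^2(6kd)^d\bigr)\right\rceil.$$

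Then $(d/2)^d\ge\lambda^\lambda z=zK/(k\log K)\ge zK/B$, so (3) holds. Since $\lambda\log(2\lambda)=O(\log K)$,

$$B=O\bigl(k\log(zK)+kd\log k+kd\log d\bigr)=O(H\log^2z)=O(H\sqrt z).$$

Apply Lemma 3 with $\theta=\lfloor R'/2\rfloor/R'$, and give the two sets $\lfloor R'/2\rfloor$ and $\lceil R'/2\rceil$ racks. Both numbers lie between $R'/3$ and $2R'/3$. So, for an absolute constant $c$, the recursion can continue with

$$\kappa'=\kappa+\frac{36B}{R'}\le\kappa\left(1+\frac{cH}{K\sqrt{R'}}\right).$$

Along a branch $R'$ decreases geometrically, so the sum of the terms $1/\sqrt{R'}$ is bounded. The final value of $\kappa$ is at most $K\exp(O(H/K))$, which is $K+O(H)$ by (2).

Empty sets are discarded. We may assume that $T$ and $L$ are at most the number of original items. Each recursion above has logarithmic depth and polynomially many nodes per level, so the running time is polynomial. □

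### 3.2 A Lower Bound for Small Groups

Both lower bounds use two racks of $K+h$ slots. For an integer $p\ge1$, a *bundle* is a set of $p$ items of one group with a common lifetime. In our instances the load never exceeds $2p\lfloor K/p\rfloor\le2K$. A moment at which it equals $2p\lfloor K/p\rfloor$ is called *full*.

Given a packing, put $\chi(g)=\pm1$ according to the rack of $g$. Write $\chi(Y)$ for the sum of the signs in a set $Y$, and let $S(t)=\frac1p\sum_g\chi(g)f_g(t)$. At a full moment one rack holds $p\lfloor K/p\rfloor+p|S(t)|/2$ items. Therefore

$$|S(t)|\le\Delta:=2+2h/p\qquad\text{at every full moment.} \tag{6}$$

We use the following consequence of Lemma 2 of Newman and Nikolov [12]; see also [11].

> **Three permutations theorem.** [12]
> For every $\ell\ge1$ there are permutations $\pi_1,\pi_2,\pi_3$ of $\{1,\dots,3^\ell\}$ such that, for any assignment of signs $\pm1$ with positive total, some prefix of some $\pi_j$ has sum at least $\ell/3+1$.

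To apply it, we have to keep the racks full with items that cannot cancel the prefix sums.

**Theorem 2.** *If $k\ge2$ and $K/k$ is sufficiently large, then $h(K,k)=\Omega(k\log(K/k))$, even for two racks.*

*Proof.* Let $p=\lfloor k/2\rfloor$, $n=\lfloor K/p\rfloor$ and $\ell=\lfloor\log_3n\rfloor$. Extend $\pi_1,\pi_2,\pi_3$ to $\{1,\dots,n\}$ by appending the remaining numbers. Let $\iota$ be the sequence $1,\dots,n$.

A *family* consists of $n$ groups numbered $1,\dots,n$, each made of two bundles. Let $u,u'$ be sequences that contain each of these numbers twice. A *transition* of type $(u,u')$ from a family $X$ to a family $X'$ starts at a moment when exactly the $2n$ bundles of $X$ are live. At the $j$-th of the next $2n$ moments, a bundle of group $u_j$ of $X$ is replaced by a bundle of group $u'_j$ of $X'$. All these moments are full.

Let $\|u\|$ be the largest absolute sum of signs over a prefix of $u$, with signs taken in the corresponding family. By (6), the total sign of each family is at most $\Delta/2$ in absolute value, and

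$$\|u'\|\le\|u\|+2\Delta. \tag{7}$$

The first half of the instance consists of transitions $X_0\to X_1\to\dots\to X_q\to Y$, where $q=\lceil\log n\rceil$. Each transition $X_i\to X_{i+1}$ has $u=\iota\iota$ and $u'=(1,1,2,2,\dots,n,n)$. If $x_i$ denotes $\|\iota\|$ in $X_i$, then (7) gives $2x_{i+1}\le x_i+3\Delta$. Since $x_0\le n$, we get $x_q\le1+3\Delta$.

The last transition has type $(\iota\iota,\pi_1\pi_2)$. Hence $\|\pi_1\pi_2\|\le1+6\Delta$ in $Y$, and so $\|\pi_1\|,\|\pi_2\|\le1+7\Delta$.

The second half is the same construction with time reversed. It uses the same family $Y$, new families in place of $X_0,\dots,X_q$, and $\pi_3\pi_3$ in place of $\pi_1\pi_2$. It determines the departures of the bundles of $Y$ and gives $\|\pi_3\|\le1+7\Delta$.

The two bundles of every group overlap, so all groups are connected. The three permutations theorem, applied to $\chi$ or $-\chi$, yields $7\Delta\ge\ell/3$. Thus $h\ge p(\ell/42-1)$. □

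### 3.3 A Lower Bound for Large Groups

In a large group, a single long item can connect bundles that are far apart in time. We use this to create an imbalance of order $k\log k$ on each of $\Theta(\lambda)$ nested levels. The next lemma combines the three permutations with a recursive construction of Pálvölgyi [13], as presented in [10, Section 5]. A *run* in a list is a set of consecutive entries.

**Lemma 4.** *Let $\alpha,m\ge1$ be integers and $\rho=27^\alpha$. There are a set $V$ with $|V|\le\rho^{6m}$, a list of test sets in $V$, and a list of fewer than $\rho^{6m}$ gain sets in $V$ such that:*

1. *test sets have size $m\rho^2$, and gain sets have size at most $m\rho$;*
2. *the sets containing any given element form at most one run of test sets and three runs of gain sets;*
3. *for every $\chi:V\to\{\pm1\}$, some test set has sum at most $-m\rho$, or some gain set has sum exactly $m\alpha$.*

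*Proof.* We build a rooted tree. Each inner node owns $\rho$ new copies of $\{1,\dots,\rho\}$. It has one outgoing *test edge*, labelled by the union of these copies. It also has $3\rho^2$ outgoing *gain edges*, labelled by the nonempty prefixes of the three permutations in each copy. The prefixes of one permutation in one copy are listed consecutively, by length.

A node is a leaf as soon as its path from the root has $m$ edges of one kind. The union of the labels of these $m$ edges is a test set or a gain set, according to their kind. Listing the leaves in depth-first order gives properties 1 and 2. The depth is at most $2m-1$ and each node has at most $\rho^3$ children. So there are at most $2\rho^{6m-3}$ nodes, which gives the size bounds.

Given $\chi$, descend from the root. If all copies at the current node have negative sums, take the test edge, whose label has sum at most $-\rho$. Otherwise some copy has positive sum, because $\rho$ is odd. One of its prefixes has sum greater than $\alpha$, so a shorter one has sum exactly $\alpha$. Take that gain edge. The labels on the path are disjoint, and the leaf reached proves property 3. □

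**Theorem 3.** *Let $2\le k\le K/\log K$. If $\lambda\ge64$ and $k\ge\lambda^{25}$, then $h(K,k)=\Omega(\lambda k\log k)$, even for two racks.*

*Proof.* **Parameters.** Put $p=\lfloor k/7\rfloor$ and $d=\lfloor\lambda/4\rfloor\ge16$. Let $\rho=27^\alpha$ be the least power of $27$ with $\rho\ge11d^2$. Then $\alpha\ge3$, $\rho\le\lambda^3$ and $p\ge\rho^8$. Put

$$m=\left\lfloor\frac{\log p}{8\log\rho}\right\rfloor\ge1,\qquad\gamma=m\alpha\ge\frac{\log p}{80},\qquad D=\frac{d\gamma}8\ge2\gamma\ge6.$$

Let $a_0=2\lfloor K/p\rfloor$, let $a_i=\lfloor a_0/\rho^i\rfloor$ for $1\le i\le d$, and let $a_{d+1}=0$. Since $a_0\ge K/k=\lambda^\lambda\log K\ge m\rho^{d+2}$, we have $a_i\ge m\rho^2$ for $i\le d$.

We construct an instance in which every assignment to two racks has $|S(t)|>D$ at some full moment. By (6), this gives $h\ge pD/3=\Omega(\lambda k\log k)$.

**Construction.** A *cell* of level $i$ is a window consisting of a *front* followed by a *back*. The items created by enclosing cells are called *old*. The set of live old items is constant on the front, where it has size $(a_0-A)p$ for an integer $A$ attached to the cell. It is also constant on the back, where it has size $(a_0-a_i)p$.

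The whole horizon is a cell of level $0$ with $A=a_0$. Cells of level $i\ge1$ will have $a_{i-1}/2\le A\le a_{i-1}$. A cell of level $d+1$ consists of two moments and creates no items, so its back is full.

Consider a cell of level $i\le d$. Write $a=a_i$, $b=\lfloor a/4\rfloor$ and $M=A-b$. Then

$$a\le A\le2\rho a,\qquad\text{and}\qquad a/A\le2/\rho\ \text{ if } i\ge1. \tag{8}$$

For $1\le u\le\min(a,M)$, a *gauge of size $u$* consists of two disjoint sets of groups: a set $Z$ divided into $\lceil M/u\rceil$ *blocks* of size $u$, and a set $Q$ of size $M-u$. It has fewer than $2M$ groups. The cell creates the following disjoint sets of new groups:

- a copy of the set $V$ from Lemma 4;
- a *test gauge* of size $m\rho^2$;
- for each gain set $E$, a gauge of size $u_E=a-b-|E|-a_{i+1}$;
- further groups, to make the total exactly $pb$.

The size $m\rho^2$ is admissible, because $M\ge3a_0/4$ for $i=0$ and $M\ge a$ for $i\ge1$. The sizes $u_E$ are admissible because $|E|,a_{i+1}\le a/\rho$, which gives $a/4\le u_E\le a-b$. The total $pb$ can be reached, since the first three entries contain at most $\rho^{6m}(1+4\rho a)\le\rho^{8m}a/8\le pb$ groups.

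Each new group has one item, its *link*, that is live throughout the cell. It also has one bundle for each maximal interval on which it is *active*, as specified next. A *scan* of a set of $n\ge M$ groups consists of $n$ consecutive moments. At these moments the active groups are the successive arcs of length $M$ in a fixed cyclic order of the set.

The front begins with a scan of all $pb$ groups. Then, for each gauge in turn, it contains:

- a scan of $Z$;
- one moment with active set $Q\cup F$ for each block $F$;
- for the test gauge only, one moment with active set $Q\cup Y$ for each test set $Y$, in list order.

The back is a sequence of cells of level $i+1$. There is one for each pair $(E,F)$, where $E$ runs through the gain sets in list order and, for each $E$, $F$ runs through the blocks of its gauge. The set $E$ is active throughout this subcell, and $F$ is active on its back.

A group is active on at most two intervals of a scan. So a group of $V$ has at most $2+1+3$ bundles, a group of a set $Z$ has at most $2+2+1+1$, and any other group has at most three. Every group thus has at most $6p+1\le k$ items, and it is connected through its link.

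The load on the front is $(a_0-A+b+M)p=a_0p$, so every moment of the front is full. The subcell $(E,F)$ has parameter $A'=a-b-|E|\in[a/2,a]$, and $A'-u_E=a_{i+1}$. Hence it is a valid cell of level $i+1$.

**Analysis of one cell.** Suppose that $|S(t)|\le D$ at all full moments. In a cell of level $i\le d$, let $s$ and $s'$ be the contributions of the old items to $S$ on the front and on the back. Put

$$\eta=(|s|+D)/A,\qquad\varepsilon=\eta a.$$

Let $\mu_0$ be the mean sign of the $pb$ new groups. Their links contribute $\mu_0b$ to $S$. Averaging over the first scan gives $|s+\mu_0A|\le D$. Hence $|\mu_0|\le\eta$ and $|\mu_0b|\le\varepsilon$.

For a gauge of size $u$, let $\mu$ be the mean sign on $Z$. Averaging over its scan gives $|s+\mu_0b+\mu M|\le D$. Hence $|\mu|\le\eta(A+b)/(A-b)\le2\eta$, and $|\mu u|\le2\varepsilon$.

The sums of the blocks have mean $\mu u$. Moreover, any two blocks or test sets that appear with the same $Q$ have sums differing by at most $2D$. Therefore every gauge has a block $F$ with

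$$-2\varepsilon\le\chi(F)\le2\varepsilon+2D, \tag{9}$$

and every test set satisfies $\chi(Y)\ge-2\varepsilon-2D$.

Assume that $\varepsilon\le D$. Then $\chi(Y)\ge-4D=-dm\alpha/2>-m\rho$, because $d,\alpha\le\sqrt\rho$. By Lemma 4, some gain set $E$ has $\chi(E)=\gamma$. Choose a block $F$ of its gauge that satisfies (9). In the subcell $(E,F)$, the old contributions are

$$\hat s=s'+\mu_0b+\gamma,\qquad\hat s'=\hat s+\chi(F).$$

Consequently

$$|\hat s-s'|\le6D,\qquad|\hat s'-s'|\le6D,\qquad\hat s'\ge s'+\gamma-3\varepsilon. \tag{10}$$

**Descent.** At level $0$ we have $s=s'=0$ and $\varepsilon=D$. Repeatedly pass to the subcell just chosen. By induction, (10) gives $|s|,|s'|\le6iD$ at level $i$. For $1\le i\le d$, (8) then gives

$$\varepsilon\le\frac{2(6d+1)D}\rho\le\frac{14d^2\gamma}{8\rho}\le\frac\gamma6\le D,$$

so the descent can continue. On the back of the cell reached at level $d+1$,

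$$S=s'\ge(\gamma-3D)+d\gamma/2=\gamma+D>D.$$

This moment is full, a contradiction. □

### 3.4 The Tight Bound and Its Consequences

**Theorem 4.** *There is a constant $K_0$ such that, for $K\ge K_0$ and $2\le k\le K/\log K$,*

$$h(K,k)=\Theta(k\log K+\lambda k\log k),\qquad\text{where }\lambda\ge1,\ \ \lambda^\lambda=K/(k\log K).$$

*The lower bound is attained with two racks.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, write $H=k\log(K/k)+(\lambda+1)k\log k$.

If $\lambda\ge64$ and $k\ge\lambda^{25}$, Theorems 2 and 3 cover the two terms.

If $\lambda\ge64$ and $k<\lambda^{25}$, then $(\lambda+1)\log k\le50\lambda\log\lambda\le50\log(K/k)$, and Theorem 2 suffices.

If $\lambda<64$, put $k'=\lfloor K/(64^{64}\log K)\rfloor\le k$. For large $K$, the corresponding parameter $\lambda'$ lies in $[64,65]$ and $k'\ge65^{25}$. Theorem 3 gives $h(K,k)\ge h(K,k')=\Omega(k'\log k')=\Omega(K)$, which is $\Omega(H)$ by (2). □

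**Corollary 1.** *As $K\to\infty$, the reserve satisfies:*

1. *$h(K,k)=\Theta(k\log K)$ for $2\le k\le(\log K)^c$ with fixed $c>0$;*
2. *$h(K,k)=\Theta(k\log^2K/\log\log K)$ for $k=\lfloor K^c\rfloor$ with fixed $0<c<1$;*
3. *$h(K,k)=o(K)$ if and only if $k=o(K/\log K)$.*

*Proof.* In the first two cases $\lambda=\Theta(\log K/\log\log K)$. For $2\le k\le K/\log K$, (2) shows that $H=o(K)$ exactly when $\lambda\to\infty$. For larger $k$, monotonicity gives $h=\Omega(K)$. For $k=1$ the reserve is zero. □

**Corollary 2.** *There is a constant $c_0>0$ such that the following can be done in polynomial time for instances with one item type, racks of $K$ slots and groups of at most $k$ items, where $2\le k\le c_0K/\log K$.*

1. *All items can be packed into at most $(1+O(H/K))R^*+1$ racks, where $R^*$ is the optimal number.*
2. *In the batch maximization problem of [4], where batches are placed in arrival order until the first failure, at least the optimal number of batches can be placed once each rack is given $O(H)$ extra slots.*

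*Proof.* Let $c\ge1$ be the constant implied in Theorem 1, and put $K'=K-\lceil cH\rceil$. By (2), a small $c_0$ ensures that $K'\ge K/2$ and $k\le K'/\log K'$. Since $H$ increases with $K$, Theorem 1 applied with $K'$ packs an instance of peak $L$ into $\lceil L/K'\rceil$ racks of $K$ slots. The first claim follows from $R^*\ge L/K$.

For the second claim, take the longest initial sequence of batches with peak at most $RK$. No solution for the original racks places more batches, and Theorem 1 applies to this sequence. □

Without the extra slots and the limit on group size, batch maximization has no constant-factor approximation unless P = NP, even for one item type [4, Corollary 4].

## 4 Conclusions

For one item type and groups of at most $K/\log K$ items, we have determined the worst-case capacity cost of the cluster constraint up to a constant factor. The constants were not optimized.

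Several questions remain. Our lower bounds use two racks, and we do not know whether a smaller reserve suffices when racks are numerous. For $k>K/\log K$ we have proved only that the reserve is $\Omega(K)$. Finally, our lower bounds exhibit infeasible instances and make no complexity claim. It is open whether an instance that is feasible with the cluster constraint can be packed in polynomial time with $o(H)$ extra slots per rack.
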